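# The True Confidence of Binary-Search Certificates for Selective Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective generator can be deployed safely only if its error certificate is correct. The standard certificate, introduced by Geifman and El-Yaniv and carried to language generation by Lee et al., finds a threshold by binary search. It divides the confidence budget $\delta$ among the $\lceil\log_2 n\rceil$ thresholds visited. However, those thresholds depend on the calibration labels.

We show that the resulting guarantee is false for every $\delta\le0.1$. We then determine the true worst-case failure probability:
$$\Theta\big(\delta\,(\ln 1/\delta)^{\gamma}\big),\qquad \gamma=\log_2\tfrac{1+\sqrt5}{2}=0.694\ldots$$
For selection functions with two thresholds, the same accounting can certify a generator whose false discovery rate tends to one. Finally, we give an exact replacement. A monotone stopping boundary certifies all thresholds at once, for every distribution, if and only if it is a valid sequential test for one biased coin.

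## 1 Introduction

A language model can limit hallucination by abstaining when a confidence score is low. Lee et al. [1] formulate this as *selective generation*. From $n$ calibration examples, they learn a selection function whose false discovery rate with respect to textual entailment (FDR-E) should be at most $\varepsilon$ with probability $1-\delta$.

Their algorithms build on the selective classifier of Geifman and El-Yaniv [2]. A binary search evaluates $\lceil\log_2n\rceil$ binomial tail bounds, and a union bound over these evaluations gives the certificate. The method is attractive because it assumes nothing about the score and charges only for the thresholds it examines.

The union bound needs justification, since each threshold is chosen using the earlier outcomes. A gap in a proof need not make its conclusion false: the tests are strongly correlated, and the search cannot backtrack. In this paper, we determine the confidence that the method actually provides.

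First, the conclusion is false. The guarantee fails for every $\delta\le0.1$, which includes the levels used in both papers (Theorem 1).

Second, we find matching upper and lower bounds on the failure probability (Theorem 2). This is our main result. The excess over $\delta$ is an unbounded factor $(\ln1/\delta)^\gamma$ that does not grow with $n$. The golden ratio appears because the search can follow a favorable fluctuation into only three of the four quarters of its current interval. The lower bound also refutes the main theorem of [1] (Corollary 1).

Third, the damage is this small only because one threshold gives nested accepted sets. With two thresholds, a binary search can fail with probability tending to one (Theorem 3).

Finally, we identify a least favorable distribution for threshold certification (Theorem 4). It gives a valid algorithm that inspects every threshold at almost the price originally claimed.

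### 1.1 Related Work

**Certified selective prediction.** The closest results are Theorem 3.2 of [2] and Theorem 1 of [1], which we contradict. Learn then Test [3] obtains valid certificates from multiple testing over a prespecified family. Some recent work divides $\delta$ among all $n$ thresholds [4]. Non-monotone selective risk has also been treated through stability [5] and prefix expansion [6]. We know of no earlier counterexample to the binary-search guarantee, and no analysis of its true level.

**Adaptive reuse of data.** Adaptively chosen queries are known to invalidate ordinary confidence bounds [7]. Our two-threshold example is in the spirit of the boosting attack of Blum and Hardt [8]. With one threshold, the search is fixed and only the distribution can steer it. We analyze this case by conditioning a Gaussian process on a high value, an idea going back to Pickands [9]. Our valid algorithm calibrates its boundary as in repeated significance testing [10]. The new step is that this calibration remains valid for an arbitrary risk curve.

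## 2 Background

### 2.1 Selective Generation

Each example has a confidence score $f$ and a label $e$. We set $e=1$ if the generated answer entails the reference answer, and call the example an *error* if $e=0$. A threshold $\tau$ accepts the examples with $f\ge\tau$, and its FDR-E is $\mathbb P\{e=0\mid f\ge\tau\}$. Only the law of $(f,e)$ matters, so our results also apply to selective classification.

For an atomless score, the *position* of an example is the probability that a fresh example scores higher. Positions are uniform on $[0,1]$. Put
$$r(t)=\mathbb P\{\text{position}\le t,\ e=0\},\qquad \bar r(t)=t-r(t).$$
Accepting positions up to $t$ gives FDR-E $r(t)/t$. Every nondecreasing 1-Lipschitz $r$ with $r(0)=0$ arises from some distribution.

### 2.2 Binomial Tail Bound

Let $F(j;k,\theta)$ be the binomial distribution function. The Clopper–Pearson upper bound $U_{\rm Binom}(j;k,\alpha)$ is at most $\varepsilon$ exactly when
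$$j\le b_k:=\max\{i\ge-1:F(i;k,\varepsilon)\le\alpha\}.$$
Since $F(j;k+1,\varepsilon)\le F(j;k,\varepsilon)\le F(j+1;k+1,\varepsilon)$, we have
$$b_0=-1,\qquad b_{k+1}-b_k\in\{0,1\}.\tag{1}$$

### 2.3 Binary Search

Sort $n$ i.i.d. examples by position, $t_{(1)}<\dots<t_{(n)}$. Let $S_k$ count the errors among the first $k$. Set $I=\lceil\log_2n\rceil$ and $\alpha=\delta/I$. Rank $k$ *passes* if $S_k\le b_k$. Its FDR-E is $r(t_{(k)})/t_{(k)}$.

The search starts from $(k_-,k_+)=(1,n)$ and runs for $I$ rounds. Each round tests $k=\lfloor(k_-+k_+)/2\rfloor$. A pass sets $k_-=k$, and a failure sets $k_+=k$. The search returns the last passing rank, and abstains entirely if there is none.

The algorithms SGR [2] and $\texttt{SGen}^{\texttt{Sup}}$ [1] return the last *tested* rank with its bound. If $n=2^L+1$, the last round retests $k_-$, so the two conventions issue the same certificates at level $\varepsilon$. For other $n$, any such certificate issued under their convention is also issued under ours.

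## 3 Problem: False Certification

A *false certification* occurs when the search returns a passing rank whose FDR-E exceeds $\varepsilon$. Our goal is to determine
$$\mathrm{Fail}_n(\varepsilon,\delta)=\sup\ \mathbb P\{\text{false certification}\},$$
where the supremum is over distributions with an atomless score. The published guarantees imply $\mathrm{Fail}_n\le\delta$ whenever $n=2^L+1$.

We write $\Lambda=\ln(1/\delta)$ and $\sigma^2=\varepsilon(1-\varepsilon)$. Let $\bar\Phi$ be the standard normal tail, and define $z$ by $\bar\Phi(z)=\alpha$.

When analyzing the search we assume $1/n\le\delta\le0.1$. Then $z\to\infty$, and $\Lambda\le z^2\le4\ln n$ for large $n$. Terms $o(1)$ refer to $n\to\infty$ with $\varepsilon$ fixed, uniformly in $\delta$ unless $\delta$ is declared fixed. The constants $c,C$ are absolute and may change between lines.

## 4 The Confidence of Threshold Search

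### 4.1 A Common Sample for All Distributions

We first place errors at one end of an interval and correct answers at the other.

**Lemma 1.** *Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For every $r$, the sample can be constructed from these variables so that, almost surely, for all $t$,*
$$\#\{\text{errors up to }t\}=\#\{i:U_i\le r(t)\},\qquad \#\{\text{correct answers up to }t\}=\#\{i:1-U_i\le\bar r(t)\}.$$

*Proof.* If $U_i\le r(1)$, make example $i$ an error at position $\inf\{t:r(t)\ge U_i\}$. Otherwise make it correct at position $\inf\{t:\bar r(t)\ge1-U_i\}$. This gives the stated counts and the required law. ∎

### 4.2 A Brownian Description of the Search

Identify the search tree with repeated bisection of $[0,1]$. A *node* $x$ is the midpoint of a dyadic *bracket*. It tests a rank $k(x)=nx+O(\ln n)$, and a pass moves the search right.

Set $x_0=(\ln n)^8/n$. For a standard Brownian motion $B$, define the *deficit*
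$$D(x)=z\big(z-B(x)/\sqrt x\big).$$

**Lemma 2.** *For every $r$, we can construct the sample together with $B$ and random cutoffs $w(x)$ independent of $B$, so that the following holds with probability at least $1-n^{-2}$. At every node $x\ge x_0$:*

1. *a pass implies $D(x)\le w(x)+o(1)$, and a failure implies $D(x)\ge w(x)-o(1)$;*
2. *a pass with FDR-E above $\varepsilon$ implies $D(x)\le o(1)$.*

*The $o(1)$ terms do not depend on $r$ or $x$.*

Conversely, a distribution can set the cutoffs almost freely. Call a node with $w(x)=-z\ln n$ a *blocker*.

**Lemma 3.** *Let $\mathcal X\subset[x_0,3/8]$ be a set of nodes whose consecutive ratios are at least $1+1/(16\ln n)$. Prescribe numbers $|w(x)|\le z\ln n$ on $\mathcal X$. For large $n$, there is a distribution under which, with probability at least $1-2n^{-2}$:*

1. *part 1 of Lemma 2 holds on $\mathcal X$ with these cutoffs;*
2. *the node $1/2$ and all blockers fail;*
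3. *if two consecutive nodes of $\mathcal X$ have negative cutoffs, every rank between them, inclusive, has FDR-E above $\varepsilon$.*

*Under this distribution, every example with position above $2/5$ is an error. Lowering each $b_k$ by $O(\ln n)$ changes an outcome on $\mathcal X$ with probability $o(1)$.*

See Appendices B and C for proofs. The last sentence also covers the strict comparison with $\varepsilon$ used in SGR.

### 4.3 The Failure Probability

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\delta\in(0,0.1]$, there are infinitely many $n=2^L+1$ with $\mathrm{Fail}_n(\varepsilon,\delta)\ge1.04\,\delta$.*

See Appendix D for a proof. The excess becomes unbounded as $\delta$ decreases.

**Theorem 2.** *Let $\gamma=\log_2\frac{1+\sqrt5}2$. There are absolute constants $c,C>0$ such that, for every $\varepsilon\in(0,1)$, every $\delta\le\delta_0(\varepsilon)$ and every $n\ge1/\delta$,*
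$$c\,\delta\,(\ln1/\delta)^\gamma\ \le\ \mathrm{Fail}_n(\varepsilon,\delta)\ \le\ C\,\delta\,(\ln1/\delta)^\gamma.$$

See Appendix E for a proof. To attain confidence $1-\delta$, the nominal budget must therefore be reduced to order $\delta/(\ln1/\delta)^\gamma$, and this reduction suffices.

The exponent has a short informal explanation. A false certificate needs a rare peak of $B(x)/\sqrt x$. A nearby test detects its distance from the peak, but not which side the peak is on. Since a pass moves right, the search keeps a peak on its right only if it is near, and a peak on its left only if it is far. Whatever the cutoff, it loses either the second or the fourth quarter of the bracket. The number of peaks reachable in a bracket of length $\lambda$ thus obeys $N(\lambda)\approx N(\lambda/2)+N(\lambda/4)$.

**Corollary 1.** *Theorem 1 of [1] is false as stated. Fix $\varepsilon$, a sufficiently small $\delta$, and a positive split $\delta=\delta_S+\delta_E+\delta_W$ with $\delta_S\ge\delta/4$. For all large $n=2^L+1$, there is a distribution with every label visible under which the FDR-E of $\texttt{SGen}^{\texttt{Semi}}$ exceeds its returned bound with probability at least $c\,\delta(\ln1/\delta)^\gamma>\delta$.*

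See Appendix F for a proof.

### 4.4 Neuro-selection Functions

The neuro-selection functions of [1] combine several thresholds. The union bound given there uses only that the *number* of evaluated functions is fixed. The next result shows that this principle can fail completely. It concerns a single bisection within the two-threshold class, which differs from the nested loop implemented in [1].

**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$ and let $K=\lfloor\frac12\log_2n\rfloor$. Search the selection functions $\mathbb 1\{f_1\ge-t,\ f_2\ge t\}$ by $K$ bisections of $t\in[0,1]$. Test each at level $\delta/K$, move right after a pass, and return the last passing function. There are distributions under which, with probability tending to one, the output is certified at $\varepsilon$ and has FDR-E $1-o(1)$.*

See Appendix G for a proof.

### 4.5 A Valid Selective Generator Learning Algorithm

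Let $S_k^\circ$ be the partial sums of independent Bernoulli($\varepsilon$) variables.

**Theorem 4.** *Let $(b_k)_{k\le n}$ be any sequence satisfying (1). Call a threshold certified if it accepts $k$ calibration examples, of which at most $b_k$ are errors. Then, for every $n$,*
$$\sup\ \mathbb P\{\text{some certified threshold has FDR-E}>\varepsilon\}=\mathbb P\{\exists k\le n:S_k^\circ\le b_k\},$$
*where the supremum is over all distributions, including those with tied scores.*

See Appendix H for a proof. The resulting algorithm has two steps.

1. Choose the largest Clopper–Pearson boundary for which the right side is at most $\delta$. The crossing probability of each boundary is computed by an $O(n^2)$ recursion, without data.
2. Return the certified threshold that accepts the most examples, or abstain if there is none.

By (3) below, the per-test level $\alpha^*$ can be taken to satisfy
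$$\ln(1/\alpha^*)\le\ln(I/\delta)+\tfrac32\ln\ln(I/\delta)+O(1).$$
Inspecting every threshold therefore costs the same, to first order, as the invalid union bound. A second score can be handled by fixing $J$ values of its threshold in advance and using budget $\delta/J$ for each.

## 5 Conclusion

The binary-search certificate does not have its stated confidence. With one threshold, its failure probability is inflated by a factor of exact order $(\ln1/\delta)^\gamma$. With two, paying only for the evaluated functions gives no guarantee in general. Sequential boundaries for a single coin provide an exact replacement.

**Limitations.** Theorem 2 assumes atomless scores, which random tie-breaking ensures. Our one-threshold counterexamples use non-monotone risk curves and large, non-explicit sample sizes, and their FDR-E exceeds $\varepsilon$ only slightly. They do not contradict the experiments of [1, 2]. Corollary 1 uses fully labeled data and small $\delta$. We do not determine the worst case of the nested two-threshold loop.

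## A Preliminaries

### A.1 Cited Results

Let $\mathrm{kl}$ be the binary relative entropy, and put $\zeta(j)=\mathrm{sgn}(j-\varepsilon k)\sqrt{2k\,\mathrm{kl}(j/k,\varepsilon)}$. By [11],
$$\Phi(\zeta(j))\le F(j;k,\varepsilon)\le\Phi(\zeta(j+1))\qquad(0\le j<k).$$
Hence $j\le b_k$ implies $k\,\mathrm{kl}(j/k,\varepsilon)\ge z^2/2$. Expanding $\mathrm{kl}$ also gives
$$b_k=\varepsilon k-\sigma z\sqrt k+O_\varepsilon(\ln n)\qquad\text{for }k\ge(\ln n)^7,\tag{2}$$
locally uniformly in $\varepsilon$.

By [12], $\mathbb P\{\exists k\le K:k\,\mathrm{kl}(S^\circ_k/k,\varepsilon)\ge u\}\le2e\lceil u\ln K\rceil e^{-u}$. For $z\ge1$ and $K\ge2$, it follows that
$$\mathbb P\{\exists k\le K:S_k^\circ\le b_k\}\le C\alpha z^3\ln K.\tag{3}$$

We use three further results.

- **Strong approximation [13].** The first $n+1$ centered partial sums of independent standard exponentials can be coupled to a Brownian motion with error $O(\ln n)$, outside an event of probability $n^{-3}$.
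- **Association [14].** For a Gaussian vector with nonnegative covariances, an increasing event and a decreasing event are nonpositively correlated.
- **Maximal correlation [15].** If $Z,Z'$ are jointly standard normal with correlation $\varrho\ge0$, then $\mathrm{Cov}(h(Z),h(Z'))\le\varrho\,\mathrm{Var}\,h(Z)$.

### A.2 Gaussian Estimates

The density of $D(x)$ at $v$ is
$$(1+o(1))\,\alpha\,e^{v-v^2/(2z^2)},\tag{4}$$
where the prefactor does not depend on $v$. Put
$$\varrho=\sqrt{\min(s,x)/\max(s,x)},\qquad d(s,x)=z^2(1-\varrho).$$
Given $D(s)=v$,
$$D(x)\sim N\big(d(s,x)+\varrho v,\ z^2(1-\varrho^2)\big),\qquad z^2(1-\varrho^2)\le\min\{2d(s,x),z^2\}.\tag{5}$$

**Earlier tests.** Suppose $s\in[m,1.1m]$, $|v|\le K$ for a fixed $K$, and $0\le y\le z^2/50$. Then
$$\mathbb P\{D(2^im)\le y\text{ for some }1\le i\le q\mid D(s)=v\}\le(1+o(1))\,q\alpha e^y+o(1).\tag{6}$$
Indeed, $\varrho\le3/4$, and (5) bounds each term by $\bar\Phi\big(z-(y+\varrho z^2+\varrho K)/z\big)$. If $\varrho\le z^{-3}$, this is at most $(1+o(1))\alpha e^y$ by (4). The other $O(\ln z)$ terms are each at most $\bar\Phi(z/5)$.

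**Cells and peaks.** An *octave* is a bracket $[m,2m]$ with $m=2^{-j}\ge x_0$. Choose $p$ with $z^2\le2^p<2z^2$, and divide each octave into $2^p$ equal closed *cells*. For large $n$, cells are longer than $1/n$, so they are brackets of the search. A *peak* is a point where $D\le1$.

Let $J$ be a cell with left endpoint $s$. Given $D(s)=v$, a peak at $t\in J$ requires $B(t)-B(s)\ge(v-1)\sqrt s/z$. Since $|J|\le s/z^2$, this happens for some $t\in J$ with probability at most $e^{-(v-1)_+^2/2}$. Integrating against (4) gives
$$\mathbb P\{\text{peak in }J\}\le C\alpha.\tag{7}$$
By Cauchy–Schwarz and (5), writing $d=d(s,x)$,
$$\mathbb E\big[\mathbb 1\{\text{peak in }J\}(D(x)-d)^4\mid D(s)=v\big]\le Ce^{-(v-1)_+^2/4}(v^4+d^2).$$
Integrating again and applying Markov's inequality, we obtain for $y>0$
$$\mathbb P\{\text{peak in }J,\ |D(x)-d(s,x)|\ge y\}\le C\alpha\,\frac{(1+d(s,x))^2}{y^4}.\tag{8}$$

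**Distances in a bracket.** Let $Q$ be a bracket of $\lambda$ cells in an octave, with midpoint $x$. Put $\kappa_Q=z^2|Q|/(2x)\in[\lambda/8,\lambda/2]$. If $s$ has relative position $u\in[0,1]$ in $Q$, then $d(s,x)\le\lambda/2$. Taylor expansion gives an absolute constant $C_0$ with
$$\big|d(s,x)/\kappa_Q-|u-\tfrac12|\big|\le C_0\lambda/z^2.$$
Set $\theta(\lambda)=\lambda^{-1/4}+C_0\lambda/z^2$. For every $a$,
$$\begin{aligned}|u-\tfrac12|\ge a+\theta(\lambda)&\ \Longrightarrow\ d(s,x)\ge a\kappa_Q+\lambda^{3/4}/8,\\ |u-\tfrac12|\le a-\theta(\lambda)&\ \Longrightarrow\ d(s,x)\le a\kappa_Q-\lambda^{3/4}/8.\end{aligned}\tag{9}$$
Finally, if $s$ lies $i$ cells to the right of $m$ within its octave, then
$$i/8\le d(s,m)\le i/2.\tag{10}$$

## B Proof of Lemma 2

**An exact form of the test.** Use Lemma 1 and fix $k=k(x)$. Let $X$ be the $(b_k+1)$-th smallest $U_i$, and let $Y$ be the $(k-b_k)$-th smallest $1-U_i$. Then $t=X+Y\le1$.

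If $X>r(t)$, then $Y<\bar r(t)$. Up to position $t$ there are then at most $b_k$ errors and at least $k-b_k$ correct answers, so $S_k\le b_k$. Symmetrically, $X<r(t)$ implies $S_k>b_k$. Equality has probability zero, because $X/(X+Y)$ is beta distributed and independent of $X+Y$. Almost surely, therefore,
$$k\text{ passes}\iff X>r(X+Y).\tag{11}$$
A pass also gives $X>r(t_{(k)})$ and $Y\le\bar r(t_{(k)})$. If the FDR-E of rank $k$ exceeds $\varepsilon$, it follows that
$$(1-\varepsilon)X-\varepsilon Y>0.\tag{12}$$

**Strong approximation.** Represent the $n+1$ uniform spacings as independent standard exponentials divided by their sum $\Gamma$. In order, call these exponentials
$$\xi_1,\dots,\xi_{b_n+1},\ \xi'_{n-b_n},\dots,\xi'_1.$$
By (1), $\Gamma X=\sum_{i\le b_k+1}\xi_i$ and $\Gamma Y=\sum_{i\le k-b_k}\xi'_i$. Couple the two sequences to independent Brownian motions $B_1,B_2$, and define
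$$B(x)=\frac{(1-\varepsilon)B_1(\varepsilon nx)-\varepsilon B_2((1-\varepsilon)nx)}{\sigma\sqrt n},\qquad W(x)=nx+B_1(\varepsilon nx)+B_2((1-\varepsilon)nx).$$
Then $B$ is a standard Brownian motion. Its covariances with $W$ vanish, so the two processes are independent.

By (2), $b_k+1$ and $k-b_k$ differ from $\varepsilon nx$ and $(1-\varepsilon)nx$ by $O_\varepsilon(\sqrt{nx\ln n})$. Apply the Gaussian tail bound to the corresponding Brownian increments, and take a union bound over the fewer than $2n$ nodes. Put $\Delta_x=(nx)^{1/4}\ln n$. With probability at least $1-n^{-2}$, for all nodes $x\ge x_0$,
$$\Gamma\big((1-\varepsilon)X-\varepsilon Y\big)=-\frac{\sigma\sqrt{nx}}{z}D(x)+O_\varepsilon(\Delta_x),$$
$$\Gamma(X+Y)=W(x)+O_\varepsilon(\Delta_x),\qquad\Gamma=W(1)+O_\varepsilon(\Delta_1).$$
We include in this event that $|W(x)-nx|\le C\sqrt{nx\ln n}$ at these nodes and at $x=1$.

**The cutoffs.** Put $g(t)=r(t)-\varepsilon t$, extended as a constant outside $[0,1]$, and $H(u,v)=v\,g(u/v)$. For $u,v>0$, we have $|\partial_uH|\le1$ and $|\partial_vH|\le2u/v$ almost everywhere. Condition (11) reads
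$$\Gamma\big((1-\varepsilon)X-\varepsilon Y\big)>H\big(\Gamma(X+Y),\Gamma\big).$$
Since $x\Delta_1\le\Delta_x$, the right side is $H(W(x),W(1))+O_\varepsilon(\Delta_x)$. Define
$$w(x)=-\frac{z\,H(W(x),W(1))}{\sigma\sqrt{nx}}.\tag{13}$$
These cutoffs depend only on $W$. As $z\Delta_x/\sqrt{nx}\le z/\ln n=o(1)$, (11) gives part 1 and (12) gives part 2. ∎

## C Proof of Lemma 3

For each $x\in\mathcal X$, let $g$ equal $-\sigma w(x)\sqrt{x/n}/z$ on the plateau $|t-x|\le x/(\ln n)^2$. Set $g(0)=g(2/5)=0$ and interpolate linearly. Beyond $2/5$, set $g'=1-\varepsilon$.

The separation of the nodes makes every slope on $[0,2/5]$ at most $C(\ln n)^2/\sqrt{nx_0}=o(1)$ in absolute value. So $r(t)=\varepsilon t+g(t)$ defines a distribution, and it has only errors beyond $2/5$.

On the event of Lemma 2, $W(x)/W(1)$ lies in the plateau of $x$. The cutoff (13) is then the prescribed value times $W(1)/n$, which differs from the prescribed value by $o(1)$. This proves part 1.

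Outside a further event of probability $n^{-2}$, three more statements hold.

- Every blocker fails, by part 1 and the Gaussian tail bound.
- The node $1/2$ fails, by Hoeffding's inequality and $g(1/2)=(1-\varepsilon)/10$.
- Each $t_{(k(x))}$ lies in the plateau of $x$, by the Chernoff bound.

The first two give part 2. The third gives part 3, since $g>0$ on and between consecutive plateaus with negative cutoffs.

Finally, given $t_{(k)}$, the count $S_{k-1}$ is binomial with parameter bounded away from $0$ and $1$. So $S_k$ falls in a given window of length $O(\ln n)$ with probability $O_\varepsilon(\ln n/\sqrt k)=O_\varepsilon((\ln n)^{-3})$. A union bound over the $O((\ln n)^2)$ nodes of $\mathcal X$ finishes the proof. ∎

## D Proof of Theorem 1

Fix $\delta$. Along $n=2^L+1$, the quantity $\log_2(z^2/2)$ tends to infinity with increments tending to zero. Pass to a subsequence with integers $i_1$ such that $z^22^{-i_1}/2\to1$. Choose $i_2$ with $z^{-3}\le2^{-i_2}<2z^{-3}$.

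In each octave with $m\le1/4$, prescribe the following cutoffs.

- The node $m$, which we call the *gate*, has cutoff $1$.
- The node $3m/2$ is a blocker.
- The nodes $m(1+2^{-i})$ with $2\le i\le i_2$ have cutoff $-1/z$.

Apply Lemma 3. If the first pass is at the gate $m$, the search visits the nodes of the last type in decreasing order until one passes. Any such pass leads to a false certification, by part 3 of the lemma.

Write $s_j=m(1+2^{-i_j})$ for $j=1,2$. For small fixed $\eta>0$ and large fixed $K$, define
$$E_m=\{D(m)\le1-\eta,\ \ \min(D(s_1),D(s_2))\le-\eta,\ \ |D(s_1)|\le K\}.$$
Given $D(m)=v$, (5) shows that $D(s_2)\to v$ in probability and that $D(s_1)$ converges in law to $N(v+1,2)$. Apply (4) and Fatou's lemma. As $\eta\to0$ and $K\to\infty$, the resulting lower bound on $\liminf\mathbb P(E_m)/\alpha$ tends to
$$1+\int_0^1e^v\,\bar\Phi\Big(\frac{v+1}{\sqrt2}\Big)dv.$$
The integrand is log-concave, and its endpoint values are $0.239\ldots$ and $0.2137\ldots$ So we can fix $\eta,K$ with $e^{1+\eta}<2.8$ and $\mathbb P(E_m)\ge1.21\alpha$ for large $n$. By Brownian scaling, this holds for all $m$ at once.

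Suppose $q$ gates precede $m$. By the Markov property at $s_1$ and (6), given $E_m$ they all have $D>1+\eta$ with probability at least $1-2.8q\alpha-o(1)$. The resulting events are disjoint over $m$, and each forces a false certification on the event of Lemma 3. Summing over the $(1-o(1))I$ gates gives
$$\mathrm{Fail}_n\ge1.21\,\delta\,(1-1.4\,\delta)-o(1).$$
For $\delta\le0.1$, this eventually exceeds $1.04\,\delta$. ∎

## E Proof of Theorem 2

Since $n\ge1/\delta$, taking $\delta_0(\varepsilon)$ small makes $n$ as large as needed. Bracket sizes $\lambda$ are powers of two.

### E.1 Upper Bound

**Small ranks.** If the first pass is at a node below $x_0$, the output rank is at most $K_0=\lceil3(\ln n)^8\rceil$. Apply Theorem 4 to the boundary $b_{\min(k,K_0)}$. If the walk $S^\circ$ crosses this boundary at all, it does so by time $K_0$. By (3), this case contributes at most $C\alpha z^3\ln\ln n$. This is $o(\delta\Lambda^\gamma)$, because $z^2\le2(\Lambda+\ln I)$, $\Lambda\le\ln n$ and $3/2-\gamma<1$.

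For the other ranks, apply Lemma 2 and condition on the cutoffs. Call a path *consistent* if it moves right only where $D\le w+1$ and left only where $D\ge w-1$. Outside an event of probability $n^{-2}\le\delta$, a false certification gives a consistent path to a cell containing a peak.

**One bracket.** For a bracket $Q$ in an octave, let $\mathcal C(Q)$ be the event that some consistent path from $Q$ reaches a cell containing a peak. Let $N(\lambda)$ be the supremum of $\mathbb P(\mathcal C(Q))/\alpha$ over all cutoffs and all brackets of $\lambda$ cells. We claim that
$$N(\lambda)\le C\lambda^\gamma.\tag{14}$$

Suppose $\theta=\theta(\lambda)\le1/16$. Put $a=1/4-\theta$, and let $x$ be the midpoint of $Q$.

*Case 1: $w(x)\le a\kappa_Q$.* Consider a cell in the fourth quarter, with left endpoint $s$. Reaching it requires $D(x)\le a\kappa_Q+1$. By (9), this forces $|D(x)-d(s,x)|\ge\lambda^{3/4}/16$. By (8), each such cell contributes at most $C\alpha/\lambda$, for a total of $C\alpha$. Every other path goes through the left half or the third quarter.

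*Case 2: $w(x)>a\kappa_Q$.* Let $\theta'$ be the power of two in $[2\theta,4\theta)$. Reaching a cell in the relative interval $[1/4+\theta',1/2]$ requires $D(x)\ge a\kappa_Q-1$. By (9) and (8), these cells again contribute at most $C\alpha$ in total. Every other path goes through the right half, the first quarter, or the dyadic bracket $[1/4,1/4+\theta']$.

The two cases give
$$N(\lambda)\le N(\lambda/2)+N(\lambda/4)+N(\theta'\lambda)+C.$$
Put $M(\lambda)=\max_{\lambda'\le\lambda}N(\lambda')/\lambda'^{\gamma}$. Since $2^{-\gamma}+4^{-\gamma}=1$,
$$M(\lambda)\le\big(1+(4\theta(\lambda))^\gamma\big)M(\lambda/2)+C\lambda^{-\gamma}.$$
The sum of $\theta(\lambda)^\gamma$ over $\lambda\le2z^2$ is bounded by an absolute constant. The condition $\theta(\lambda)\le1/16$ fails for only a bounded number of sizes, and for those we use $N(\lambda)\le2N(\lambda/2)$. Together with $N(1)\le C$ from (7), this proves (14).

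**One octave.** Put $w_m=\min\{\max(w(m),1),z^2/2\}$, and define
$$A_m=\{D(m)\le w(m)+1\text{ and }[m,2m]\text{ contains a peak}\}.$$
Consider a cell starting $i\ge32w_m$ cells to the right of $m$. Such a cell exists only if $w_m<z^2/2$, so $w(m)\le w_m$. By (8) and (10), its contribution to $\mathbb P(A_m)$ is at most $C\alpha/i^2$. The remaining cells lie in a dyadic bracket of at most $64w_m$ cells. By (7) and (14),
$$\mathbb P(A_m)\le C\alpha w_m,\qquad \mathbb P\big(A_m\cap\mathcal C([m,2m])\big)\le C\alpha w_m^\gamma.\tag{15}$$

**All octaves.** We split by the node $m$ of the first pass. By (15), the octaves with $w_m<4\Lambda$ contribute at most $CI\alpha\Lambda^\gamma=C\delta\Lambda^\gamma$.

Group the others by $w_m\in[u,2u)$, where $u=4\Lambda,8\Lambda,\dots$ and $u\le z^2/2$. By (4),
$$\pi:=\mathbb P\{D(m)<u-1\}\ge c\,\alpha e^{u/2}.$$
Suppose $q\ge1$ members of the group are larger than $m$. A first pass at $m$ requires $D\ge u-1$ at all of them. The number of them with $D<u-1$ has mean $q\pi$. By maximal correlation, its variance is at most $Cq\pi$, because correlations between octaves decay geometrically. By Chebyshev's inequality, this number is zero with probability at most $\min\{1,C/(q\pi)\}\le C/\sqrt{q\pi}$.

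That event is decreasing in $B$, while $A_m$ is increasing. Association, applied on finite grids and passed to the limit, bounds their joint probability by the product. The group therefore contributes at most
$$C\alpha u\big(1+\sqrt{I/\pi}\big)\le C\alpha u+Cu\sqrt\delta\,e^{-u/4}\le C\alpha u+C\delta\,ue^{-u/8},$$
where the last step uses $u\ge4\Lambda$. The sum over groups is at most $C\alpha z^2+C\delta\le C\delta$. This proves the upper bound.

### E.2 Lower Bound

**Construction.** Fix a large power of two $\lambda_1$ and a small $c_1\le1/100$, both absolute. Let $\lambda_0$ be the power of two in $(c_1\Lambda/2,c_1\Lambda]$. For small $\delta$, we have $\lambda_0\ge\lambda_1$.

In each octave with $m\le1/4$, call the first $\lambda_0$ cells the *root*. Address its descendants by binary strings, with $1$ denoting a right move. A descendant is *admissible* if its address has no two consecutive ones. Prescribe the cutoffs as follows.

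- The gate $m$ has cutoff $\lambda_0$. The midpoints met on the way from $[m,2m]$ down to the root are blockers.
- Let $Q$ be admissible with more than $\lambda_1$ cells. If its address ends in $1$, its midpoint is a blocker. Otherwise its midpoint is a *guide*, with cutoff $\kappa_Q/6$.
- In an admissible bracket of $\lambda_1$ cells, the midpoint is a blocker. The point one quarter of the way across is a *target*, with cutoff $-1$.

All these nodes are cell endpoints, so Lemma 3 applies. Each target and the blocker to its right are consecutive and have negative cutoffs. Reaching and passing a target therefore gives a false certification.

**Counting targets.** The number of binary strings of length $j$ with no consecutive ones lies between $2^{\gamma j}$ and $2\cdot2^{\gamma j}$. So a root has at least $T=(\lambda_0/\lambda_1)^\gamma$ targets, and a bracket of $\lambda\ge\lambda_1$ cells has at most $2(\lambda/\lambda_1)^\gamma$.

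Let $u$ be the relative position of a target in the bracket of a guide above it. The binary expansion of $u$ has no consecutive ones. Hence $u\in[0,1/3]$ if the target is to the left of the guide, and $u\in[1/2,2/3]$ if it is to the right. Call the target *critical* for a guide with $\lambda$ cells if $u$ is within $\theta(\lambda)$ of $1/3$ or $2/3$.

Targets lie on a grid of spacing $\lambda_1/4$ cells, so they are at least $\lambda_1/12$ cells from these two points. A guide with $\theta(\lambda)\lambda<\lambda_1/12$ thus has no critical targets. For any other guide, covering the two critical intervals by a bounded number of dyadic brackets shows that it has at most $C(\theta(\lambda)\lambda/\lambda_1)^\gamma$.

There are at most $2(\lambda_0/\lambda)^\gamma$ guides with $\lambda$ cells. The number of targets that are critical for some guide is therefore at most
$$CT\sum_{\lambda_1<\lambda\le\lambda_0}\theta(\lambda)^\gamma\le CT\big(\lambda_1^{-\gamma/4}+c_1^\gamma\big)\le T/2,$$
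by the choice of $\lambda_1$ and $c_1$. Call the other targets *good*.

**Reaching a good target.** Fix a good target $s$. By (4), $D(s)\in[-3,-2]$ with probability at least $c\alpha$. Condition on such a value. We require the deficit at each gate and guide on the path to $s$ to lie on the correct side of its cutoff by more than $1$.

- At a guide with $\lambda$ cells, apply (9) with $a=1/6$. It places $d(s,x)$ on the correct side by $\lambda^{3/4}/8$. By (5) and Chebyshev's inequality, the requirement fails with probability at most $C\lambda^{-1/2}$. These probabilities sum to at most $C\lambda_1^{-1/2}$.
- At the gate $m$, the deficit has mean at most $\lambda_0/2$ and variance at most $\lambda_0$, by (5) and (10). The requirement fails with probability at most $C/\lambda_0$.
- At the earlier gates, (6) bounds the probability of any violation by $C\delta e^{\lambda_0}+o(1)\le C\sqrt\delta+o(1)$.

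For large $\lambda_1$ and small $\delta$, all the requirements hold with conditional probability at least $1/2$.

The resulting events are disjoint over targets, since the paths to two targets separate at a gate or a guide. On the event of Lemma 3, each forces the search to reach and pass its target. There are at least $I/2$ octaves, so
$$\mathrm{Fail}_n\ge c\,I\,T\alpha-2n^{-2}\ge c\,\delta\Lambda^\gamma.\qquad∎$$

## F Proof of Corollary 1

Take the distribution of Appendix E.2 for the budget $\delta'=\delta_S/6\ge\delta/24$. Let $f_{M_1}$ be one minus the position, and let $f_{M_2}$ be the position. Make every label visible. $\texttt{SGen}^{\texttt{Semi}}$ runs three searches and returns a successful one if there is any.

Consider a test on $k\ge1$ labeled examples and no unlabeled ones. In the notation of [1], $w_{\rm SL}=1$, $w_{\rm SSL}=O(\ln n/k)$ and $U^{\rm OPT}_{\rm SSL}\in[0,2]$. So the computed bound is the binomial tail bound plus a nonnegative term of order at most $\ln n/k$. For $k=0$, the bound is at least $1$.

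**The search on $f_{M_2}$.** As long as it keeps failing, it accepts only examples at or beyond the median position. With probability $1-o(1)$ these are all errors, so it never succeeds.

**The two-threshold search.** As long as it keeps failing, both thresholds are at or above their medians. The two scores have opposite orders, so at most one example is accepted. For large $n$, it never succeeds.

**The search on $f_{M_1}$.** It uses level $\delta'/I$. By (2), the extra term lowers the boundary by at most $O(\ln n)$. By Lemma 3, its outcomes at the prescribed nodes agree with those in Appendix E.2 with probability $1-o(1)$. Since $n=2^L+1$, it returns its last passing rank.

With probability at least $c\,\delta'(\ln1/\delta')^\gamma-o(1)$, the returned bound is therefore at most $\varepsilon$ while the FDR-E exceeds $\varepsilon$. ∎

## G Proof of Theorem 3

A question with scores $(f_1,f_2)=(-a,b)$ is accepted exactly when $t\in[a,b]$. We use three kinds of questions.

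- One always-correct question has mass $\sqrt K/n$ and is accepted for every $t$.
- Each of the $2^K-1$ nodes $x$, with bracket $[x-\ell,x+\ell]$, has an always-wrong question of mass $1/n$. It is accepted for $t\in[x,\,x+\ell-2^{-K-1}]$.
- The remaining mass is never accepted.

The test at a node accepts the correct question, the node's own question, and the questions of the ancestors that passed. With probability $1-o(1)$, the correct question appears at least $\sqrt K/2\gg\ln(K/\delta)$ times, so it would pass by itself. On this event, a node passes whenever its own question is absent from the sample. Indeed, it then sees the same data as the preceding pass, or the correct question alone.

Given the counts revealed so far, the next node's question is absent with probability at least $e^{-1}-o(1)\ge1/3$. With probability $1-o(1)$, at least $K/4$ nodes therefore pass. The output accepts all their questions, so its FDR-E is at least $(K/4)/(K/4+\sqrt K)\to1$. ∎

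## H Proof of Theorem 4

Break ties with independent uniform variables. Every original threshold is then a threshold on position, so it suffices to treat atomless scores.

Let $\mathcal A=\{(i,j):i\le b_{i+j}\}$ be the certified pairs of error counts and correct counts. By (1), $\mathcal A$ is closed under decreasing $i$ and under increasing $j$.

Use Lemma 1 to construct two samples from the same uniform variables, one for $r$ and one for $r^\circ(t)=\varepsilon t$. Suppose $t$ has FDR-E above $\varepsilon$. Then $r(t)>\varepsilon t$ and $\bar r(t)<(1-\varepsilon)t$. Up to position $t$, the second sample therefore has no more errors and no fewer correct answers than the first. If the first pair of counts lies in $\mathcal A$, so does the second.

In the second sample, labels are independent of positions, so its error counts in rank order have the law of $S^\circ$. This proves that the left side of the identity is at most the right side.

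For the reverse inequality, let errors have probability $\varepsilon'>\varepsilon$, independently of an atomless score. Every threshold then has FDR-E $\varepsilon'$. The probability that some threshold is certified is the crossing probability of a Bernoulli($\varepsilon'$) walk, which is continuous in $\varepsilon'$. Let $\varepsilon'\downarrow\varepsilon$. ∎
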